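\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Part}{\mathscr{P}}
\DeclareMathOperator{\maj}{maj}

\title{A smart universally consistent learning rule\\ from repeated votes of three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Pestov's theorem that every standard Borel space carries a deterministic, universally consistent learning rule whose expected error never increases with the sample size. Our rule calls itself on two disjoint halves of the sample, and one spare labelled point settles the disagreement between the two answers within its own cell of a fixed partition. The probability of predicting a given label then obeys an exact one-line recursion. It shows that the expected error drops by a weighted sum of squares, and it also yields consistency.
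\end{abstract}

\section{Introduction}

A learning rule $g=(g_n)$ for binary classification turns a sample $D_n$ of $n$ independent copies of a labelled point $(X,Y)\in\Omega\times\{0,1\}$ into a classifier $g_n(D_n)\colon\Omega\to\{0,1\}$. Its expected error is
\[
\E L(g_n)=P[g_n(D_n)(X)\neq Y],
\]
where $(X,Y)$ is independent of $D_n$. One calls the rule \emph{universally consistent} if, for every law of $(X,Y)$, these numbers tend to the Bayes error $L^\ast$, the least error of any classifier. One calls it \emph{smart} if, for every law, they form a nonincreasing sequence.

\citet[Sect.~6.8 and Problem~6.16]{DGL} conjectured that the two properties are incompatible. \citet{Pestov} refuted the conjecture.

\begin{theorem}[Pestov]\label{th:main}
On every standard Borel space $\Omega$ there is a deterministic learning rule $g$ such that, under every probability measure on $\Omega\times\{0,1\}$,
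\[
\E L(g_1)\geq \E L(g_2)\geq \E L(g_3)\geq\cdots
\qquad\text{and}\qquad
\lim_{n\to\infty}\E L(g_n)=L^\ast .
\]
\end{theorem}

Pestov's rule takes majority votes in the cells of a data-dependent partition. Splitting a cell may raise the error, so each split has to pass a statistical test. The analysis involves concave envelopes of binomial error functions, random cyclic intervals, and the random sigma-algebra they generate. \citet{BDKMMS} found a simpler and more general approach, which makes any given learner monotone. They compare the old and the new hypothesis on held-out data, choose empirically between the winner and its negation, and add noise to the output. The noise is lowered at a rate that pays for the occasional wrong comparison, so their rule is randomized. Earlier, \citet{VML} and \citet{Mh} had obtained monotonicity with high probability.

Both existing proofs must bound the damage done by a failed test and find a gain to offset it. The proof given here has no tests, and uses neither tail bounds nor randomization.

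The idea is visible in a one-point domain, with $p=P[Y=1]$. Suppose that some rule predicts $1$ with probability $q$. Run it on two independent samples. If the answers agree, keep the common answer, and otherwise let one fresh label decide. However good the rule may be, given that the two runs disagree, each of them is a fair coin toss, and a fresh label is at least as good as a coin. More precisely, $q$ turns into
\[
q+q(1-q)(2p-1),
\]
and the error falls by $q(1-q)(2p-1)^2$. If $0<q<1$ and $p\neq1/2$, then repeating the step drives the probability of the optimal prediction to one.

In a general domain we perform this step within the cells of a slowly refining sequence of partitions, fixed in advance. When a cell is split, its parts inherit its prediction, so splitting by itself does not change the error.

The ingredients have a history. The displayed recursion is a discrete replicator equation. That imitation and reinforcement rules related to this equation improve the expected payoff in every environment is known in game theory \citep{Schlag,BMS}, and our step is such an imitation rule. A recursive vote of three, whose third member arbitrates between the first two, also underlies the boosting construction of \citet{Schapire}. Like Pestov and Bousquet et al., we update the hypothesis only at a sparse set of sample sizes, and like Pestov, we use martingale convergence to pass from cells to points.

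Sections~\ref{s:rules} and~\ref{s:partitions} set up the notation and the partitions, and Section~\ref{s:rule} defines the rule. The two assertions of Theorem~\ref{th:main} are proved in Sections~\ref{s:mono} and~\ref{s:cons}. Section~\ref{s:remarks} comments on the scope of the argument.

\section{Learning rules}\label{s:rules}

All we need from the domain $\Omega$ is that its sigma-algebra is generated by a sequence of sets $B_1,B_2,\ldots$. In a standard Borel space, a countable base of a compatible Polish topology will do. A (deterministic) \emph{learning rule} is a sequence of measurable maps
\[
(\Omega\times\{0,1\})^n\times\Omega\ni(\sigma,x)\mapsto g_n(\sigma)(x)\in\{0,1\},\qquad n\geq1.
\]

Fix a law of $(X,Y)$. Let $\mu$ be the law of $X$, let $\eta(x)=P[Y=1\mid X=x]$ be the regression function, and put $p=P[Y=1]=\int\eta\,d\mu$. A measurable classifier $T\colon\Omega\to\{0,1\}$ has error
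\[
P[T(X)\neq Y]=\int\bigl(\eta(1-T)+(1-\eta)T\bigr)\,d\mu=p-\int(2\eta-1)\,T\,d\mu .
\]
This is smallest when $T$ is the indicator of $\{\eta>1/2\}$, so
\begin{equation}\label{eq:bayes}
L^\ast=p-\int_{\{\eta>1/2\}}(2\eta-1)\,d\mu .
\end{equation}
Taking $T=g_n(D_n)$ and averaging over the sample, we get by Fubini's theorem
\begin{equation}\label{eq:error}
\E L(g_n)=p-\int(2\eta(x)-1)\,P[g_n(D_n)(x)=1]\,d\mu(x).
\end{equation}

\section{Partitions}\label{s:partitions}

For $k\geq1$, let $\Part_k$ be the finite partition of $\Omega$ generated by the sets $B_j$ with $4^j\leq k$ (the trivial partition if $k<4$). It has at most $\sqrt k$ cells, $\Part_{k+1}$ refines $\Part_k$, and together these partitions generate the sigma-algebra of $\Omega$. Write $C_k(x)$ for the cell of $\Part_k$ containing $x$. For a cell $C$, put
\[
s(C)=P[X\in C,\,Y=1]-P[X\in C,\,Y=0]=\int_C(2\eta-1)\,d\mu ,
\]
and abbreviate $s_k(x)=s(C_k(x))\in[-1,1]$.

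\begin{lemma}\label{l:drift}
For $\mu$-almost every $x$ with $\eta(x)>1/2$, the numbers $s_k(x)$ are positive for all large $k$, and their sum is $+\infty$. The same is true of $-s_k(x)$ for $\mu$-almost every $x$ with $\eta(x)<1/2$.
\end{lemma}

\begin{proof}
Fix a positive integer $M$. The cells $C_k(x)$ decrease with $k$, so $\sum_j\mu(C_j(x))\leq M$ implies $\mu(C_k(x))\leq M/k$ for every $k$. The cells of $\Part_k$ of measure at most $M/k$ have total measure at most $M/\sqrt k$, which tends to zero. As $M$ was arbitrary,
\[
\sum_k\mu(C_k(x))=\infty\quad\text{for almost every }x.
\]
In particular, all the cells containing such an $x$ have positive measure.

The martingale convergence theorem \citep[Th.~14.2]{Williams} states that $\E(\varphi\mid\mathcal F_k)\to\varphi$ almost everywhere, whenever the sigma-algebras $\mathcal F_k$ increase and $\varphi$ is integrable and measurable for the sigma-algebra they generate. For $\varphi=2\eta-1$ and $\mathcal F_k$ generated by $\Part_k$, it reads
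\[
\frac{s_k(x)}{\mu(C_k(x))}\to2\eta(x)-1\quad\text{for almost every }x.
\]
The two displays give both claims.
\end{proof}

\section{The learning rule}\label{s:rule}

Put $n_k=2^k-1$. We define a classifier $f_k(\sigma)$ for each sample $\sigma$ of size $n_k$, by recursion on $k$. For a sample consisting of one labelled point, $f_1$ predicts the label of that point everywhere. A sample of size $n_{k+1}=2n_k+1$ consists of two consecutive blocks $\sigma,\sigma'$ of size $n_k$ and a last labelled point $(u,v)$. Set
\begin{equation}\label{eq:rule}
f_{k+1}\bigl(\sigma,\sigma',(u,v)\bigr)(x)=
\begin{cases}
\maj\bigl(f_k(\sigma)(x),\,f_k(\sigma')(x),\,v\bigr),&\text{if }u\in C_k(x),\\[2pt]
f_k(\sigma)(x),&\text{otherwise,}
\end{cases}
\end{equation}
where $\maj$ denotes the majority of three labels. For $n_k\leq n<n_{k+1}$, the rule $g_n$ applies $f_k$ to the first $n_k$ sample points. This rule is deterministic, and by induction it is measurable.

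In view of Eq.~\eqref{eq:error}, we only have to follow the functions
\[
q_k(x)=P[f_k(D_{n_k})(x)=1].
\]

\begin{lemma}\label{l:recursion}
The function $q_k$ is constant on each cell of $\Part_k$. Moreover, $q_1=p$ and
\begin{equation}\label{eq:recursion}
q_{k+1}=q_k+q_k(1-q_k)\,s_k .
\end{equation}
\end{lemma}

\begin{proof}
Clearly $q_1=p$. Fix $x$, and write $C=C_k(x)$ and $q=q_k(x)$. For a random sample, $f_k(\sigma)(x)$, $f_k(\sigma')(x)$ and $(u,v)$ are independent, and each of the first two equals $1$ with probability $q$. The prediction $f_k(\sigma)(x)$ is overturned in Eq.~\eqref{eq:rule} exactly when $u\in C$ and the three votes are $(0,1,1)$ or $(1,0,0)$. Hence
\[
q_{k+1}(x)-q=(1-q)\,q\,P[X\in C,\,Y=1]-q\,(1-q)\,P[X\in C,\,Y=0],
\]
which is Eq.~\eqref{eq:recursion}. If $q_k$ is constant on the cells of $\Part_k$, then by that equation so is $q_{k+1}$. Since $\Part_{k+1}$ refines $\Part_k$, the first claim follows by induction.
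\end{proof}

\section{Monotonicity of the expected error}\label{s:mono}

The expected error is constant for $n_k\leq n<n_{k+1}$. Write $q_k(C)$ for the value of $q_k$ on a cell $C\in\Part_k$. By Eq.~\eqref{eq:error} and Lemma~\ref{l:recursion},
\begin{align*}
\E L(g_{n_k})-\E L(g_{n_{k+1}})
&=\int(2\eta-1)\,q_k(1-q_k)\,s_k\,d\mu\\
&=\sum_{C\in\Part_k}q_k(C)\bigl(1-q_k(C)\bigr)\,s(C)^2\;\geq\;0 .
\end{align*}
Thus the rule is smart.

\section{Universal consistency}\label{s:cons}

By Eqs.~\eqref{eq:bayes} and~\eqref{eq:error} and dominated convergence, it suffices to show that $q_k\to1$ almost everywhere on $\{\eta>1/2\}$, and $q_k\to0$ almost everywhere on $\{\eta<1/2\}$.

For the first claim we may assume $\mu\{\eta>1/2\}>0$, so that $q_1=p>0$. Since $s_k\geq-1$, Eq.~\eqref{eq:recursion} gives $q_{k+1}\geq q_k^2$, and so every $q_k$ is strictly positive. Take a point $x$ for which the first assertion of Lemma~\ref{l:drift} holds, and choose $K$ with $s_k(x)>0$ for all $k\geq K$. By Eq.~\eqref{eq:recursion}, the sequence $(q_k(x))_{k\geq K}$ is nondecreasing. Denote its limit by $q_\infty\leq1$. Summing its increments, we find
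\[
1\;\geq\;\sum_{k\geq K}q_k(x)\bigl(1-q_k(x)\bigr)s_k(x)
\;\geq\;\sum_{k\geq K}q_K(x)\,(1-q_\infty)\,s_k(x).
\]
As $q_K(x)>0$ and $\sum_k s_k(x)=\infty$, this forces $q_\infty=1$.

Eq.~\eqref{eq:recursion} is unchanged when $q_k$ and $s_k$ are replaced by $1-q_k$ and $-s_k$. Also, $1-q_1=1-p>0$ whenever $\mu\{\eta<1/2\}>0$. The same argument therefore gives the second claim, and Theorem~\ref{th:main} is proved.\qed

\section{Concluding remarks}\label{s:remarks}

The proof covers every countably generated measurable space. It also extends to any finite set of labels, a case that \citet{BDKMMS} treat with a randomized rule. Restate Eq.~\eqref{eq:rule} as follows: predict $v$ if $u\in C_k(x)$ and $f_k(\sigma')(x)=v$, and predict $f_k(\sigma)(x)$ otherwise. For a fixed $x$, put
\[
q_k^y=P[f_k(D_{n_k})(x)=y],\qquad a_k^y=P[X\in C_k(x),\,Y=y],\qquad \bar a_k=\sum_y q_k^ya_k^y .
\]
The recursion becomes $q_{k+1}^y=q_k^y(1+a_k^y-\bar a_k)$. The probability that $X$ falls in $C_k(x)$ and is classified correctly thus grows by the variance $\sum_yq_k^y(a_k^y)^2-\bar a_k^2\geq0$, which gives monotonicity. For consistency, suppose that the label $y$ is strictly more likely than $z$ at $x$. Outside a null set of $x$, we have $q_1^y=P[Y=y]>0$ and $q_{k+1}^y\geq(q_k^y)^2>0$, and the proof of Lemma~\ref{l:drift} shows that $a_k^y-a_k^z$ is eventually positive and has infinite sum. From then on, each step multiplies $q_k^z/q_k^y$ by a factor of at most $1-(a_k^y-a_k^z)/2$. Hence $q_k^z\to0$, and dominated convergence applies as before.

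Like Pestov's classifiers, ours are constant on the cells of a finite partition. Here, however, the partition does not depend on the data, and a cell gets its label from nested votes of three rather than from a single majority vote. The rule is cheap to evaluate, since a prediction takes one pass through a binary tree with at most $n$ nodes. It learns slowly, because $n$ points buy only about $\log_2n$ steps of the recursion. In particular, we do not recover the quantitative result of \citet{BDKMMS} that a monotone rule can nearly match the rate of any given learner.

\begin{thebibliography}{9}

\bibitem[B\"orgers et~al.(2004)]{BMS}
T.~B\"orgers, A.~J. Morales, and R.~Sarin.
Expedient and monotone learning rules.
\emph{Econometrica}, 72(2):383--405, 2004.

\bibitem[Bousquet et~al.(2022)]{BDKMMS}
O.~Bousquet, A.~Daniely, H.~Kaplan, Y.~Mansour, S.~Moran, and U.~Stemmer.
Monotone learning.
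In \emph{Conference on Learning Theory}, PMLR 178, pages 842--866, 2022. arXiv:2202.05246.

\bibitem[Devroye et~al.(1996)]{DGL}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}.
Springer, New York, 1996.

\bibitem[Mhammedi(2021)]{Mh}
Z.~Mhammedi.
Risk monotonicity in statistical learning.
In \emph{Advances in Neural Information Processing Systems 34}, 2021. arXiv:2011.14126.

\bibitem[Pestov(2022)]{Pestov}
V.~Pestov.
A universally consistent learning rule with a universally monotone error.
\emph{Journal of Machine Learning Research}, 23(157):1--27, 2022. arXiv:2108.09733.

\bibitem[Schapire(1990)]{Schapire}
R.~E. Schapire.
The strength of weak learnability.
\emph{Machine Learning}, 5(2):197--227, 1990.

\bibitem[Schlag(1998)]{Schlag}
K.~H. Schlag.
Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits.
\emph{Journal of Economic Theory}, 78(1):130--156, 1998.

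\bibitem[Viering et~al.(2020)]{VML}
T.~J. Viering, A.~Mey, and M.~Loog.
Making learners (more) monotone.
In \emph{Advances in Intelligent Data Analysis XVIII}, Springer, 2020. arXiv:1911.11030.

\bibitem[Williams(1991)]{Williams}
D.~Williams.
\emph{Probability with Martingales}.
Cambridge University Press, 1991.

\end{thebibliography}

\end{document}
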